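\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loo}{\mathrm{loo\text{-}CMI}}
\newcommand{\floo}{\mathrm{floo\text{-}CMI}}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}

\title{On the Necessity of Noise in Leave-One-Out\\ Conditional Mutual Information Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rammal et al.\ evaluate their leave-one-out conditional mutual information bounds after adding Gaussian noise to the weights or the predictions of a learner. We determine, up to logarithmic factors, how much this noise can improve the bounds. In weight space it gains at most a factor $O(\ln n)$ over a fixed-seed learner with the same output distribution. In function space it can gain a square. We construct binary classification problems on which noisy predictions give a bound of $\tilde O(n^{-1/2})$, while every accurate deterministic learner has a bound of $\tilde\Omega(n^{-1/4})$. The same lower bound holds for the weight-space bound of every accurate randomized learner. This quadratic gap is the largest possible: any noisy predictor with bound $\eta$ can be replaced by a fixed-seed rounding with bound $O(\sqrt\eta\ln n)$. The upper and lower bounds match at every scale from $\eta\approx n^{-1/2}$ upward.
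\end{abstract}

\section{Introduction}

Rammal, Achille, Golatkar, Diggavi and Soatto \cite{rammal} bound the generalization gap by the information that a learner reveals about which of $n$ examples was withheld from it. They measure this information in the weights (loo-CMI) or in the predictions (floo-CMI). A deterministic learner with continuous output usually reveals the withheld index completely, so they first add Gaussian noise. In their experiments, the function-space bound is informative and the weight-space bound is not.

One might expect the noise to be a convenience. A deterministic learner could hide the withheld index by rounding its output, by ignoring part of its data, or by using a different algorithm altogether. Likewise, a better learner might make the weight-space bound as good as the function-space bound. We ask how far such changes can go.

\paragraph{Contributions.}
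Our main result is a lower bound against all learners (Theorem~\ref{thm:main}). For every large $m\le n$ we construct a classification problem on which the noisy-prediction bound of \cite{rammal} is $\tilde O(m^{-1/2})$. Every deterministic or fixed-seed learner whose excess risk is below an absolute constant has a function-space bound of $\tilde\Omega(m^{-1/4})$ on this problem. So does the weight-space bound of every such learner, even with arbitrary randomization (Corollary~\ref{cor:weights}). The passage to function space and the added noise are therefore both needed.

We then show that the noise can do no more than this. Randomness in weight space can be removed at the cost of a logarithmic factor (Theorem~\ref{thm:weights}). Gaussian noise on the predictions can be removed at the cost of a square root (Theorem~\ref{thm:round}), which matches the lower bound.

\section{Preliminaries}

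Information is measured in nats, $[n]=\{1,\dots,n\}$, and $L=1+\ln n$. The letter $C$ denotes an absolute constant that may change between occurrences. For densities $p,q$ we write $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is convex, subadditive over products, and at most $\mathrm{KL}(p\|q)$. The symbols $\E_u$ and $\E_{u,u'}$ denote averages over independent uniform indices in $[n]$.

\subsection{Problem Formulation}

Let $z^n$ consist of $n$ independent examples $z_i=(x_i,y_i)$ from a distribution $\mathcal P$. Let $z_{-u}$ be the sequence with $z_u$ deleted, and let $U$ be uniform on $[n]$. An \emph{algorithm} $\A$ maps $n-1$ examples to weights. A \emph{predictor} $h$ maps $n-1$ examples and an input to a real score. Either may be stochastic. We write $h_{-u}=(h(z_{-u},x_i))_{i\in[n]}$. For deterministic $h$, the predictor $h_\sigma$ adds independent $\mathcal N(0,\sigma^2)$ noise to every score.

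For labels in $\{\pm1\}$, the excess risk $\exc(h)$ is the expected test error of $\operatorname{sign}h$ minus the Bayes error. The excess risk of an algorithm is that of the predictor its weights define.

\subsection{Leave-One-Out Conditional Mutual Information Bounds}

Following \cite{rammal}, put $\loo(\A,z^n)=I(\A(z_{-U});U\mid z^n)$ and $\floo(h,z^n)=I(h_{-U};U\mid z^n)$. Define
\[
B_w(\A)=\E_{z^n}\sqrt{\loo(\A,z^n)},\qquad B_f(h)=\E_{z^n}\sqrt{\floo(h,z^n)}.
\]

\begin{theorem}[Theorems 3.1 and 3.2 and Corollary 4.1 of \cite{rammal}]
For losses in $[0,1]$, the expected generalization gaps of $\A$ and $h$ are at most $\frac{n}{\sqrt2(n-1)}$ times $B_w(\A)$ and $B_f(h)$, respectively. For deterministic $h$,
\begin{equation}\label{eq:computable}
\floo(h_\sigma,z^n)\le-\E_u\ln\E_{u'}\exp\bigl(-\|h_{-u}-h_{-u'}\|^2/2\sigma^2\bigr).
\end{equation}
\end{theorem}

A \emph{seeded} predictor $h^R$ is a deterministic predictor chosen by a random seed $R$ that is independent of the data. All $n$ leave-one-out runs use the same seed. By $B_f(h^R)$ we mean the bound computed with the seed fixed and then averaged over $R$. The quantities $\exc(h^R)$ and $B_w(\A^R)$ are defined in the same way. Deterministic learners are a special case.

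\section{A Problem on Which Noise Is Necessary}

\subsection{The Construction}

Fix $m\le n$ and let $J=n^3$. There are $J$ \emph{columns}. Column $j$ has parameters $\gamma_j\in[0,1]$ and $s_j\in[-1,1]^m$, and we set $s_{j,c}=0$ for $c>m$. An \emph{entry} of column $j$ consists of a color $c\in[n]$ and a bit $b\in\{\pm1\}$, drawn with probability
\[
\frac{1+\gamma_js_{j,c}\,b/2}{2n}.
\]
For $\theta=(\gamma_j,s_j)_{j\in[J]}$, an example from $\mathcal P_\theta$ is of one of two kinds, each with probability $1/2$.
\begin{itemize}
\item A \emph{reference} has as its input one independent entry from every column. Its label is $+1$.
\item A \emph{query} has as its input a uniform index $j\in[J]$. Its label has mean $-1/2$ if $\gamma_j=0$, mean $1/2$ if $\gamma_j=1$, and mean $0$ otherwise.
\end{itemize}
To answer query $j$, the learner must use the references to test whether column $j$ is uniform. Either answer is acceptable when $0<\gamma_j<1$. Let $\mathfrak P_{n,m}$ consist of those $\mathcal P_\theta$ for which all but at most $J/m$ columns satisfy $\|s_j\|^2\ge m/4$. The input space is finite.

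\subsection{The Lower Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C,m_0>0$ such that the following holds for all $m_0\le m\le n$.
\begin{enumerate}
\item[(a)] There are a deterministic predictor $h$ and a $\sigma>0$ such that, for every distribution in $\mathfrak P_{n,m}$,
\[
\exc(h_\sigma)\le\frac Cm\qquad\text{and}\qquad B_f(h_\sigma)\le C\sqrt{\frac{\ln m}{m}}.
\]
This remains true if $\floo$ is replaced by its upper bound \eqref{eq:computable}.
\item[(b)] For every seeded predictor $h^R$, some distribution in $\mathfrak P_{n,m}$ has
\[
\exc(h^R)\ge c_0\qquad\text{or}\qquad B_f(h^R)\ge\frac{c_0}{m^{1/4}\sqrt{\ln m}}.
\]
\end{enumerate}
\end{theorem}

In (b) the predictor may depend on the order of the data, and may treat training inputs differently from other inputs. The proof uses only the signs of the scores. It therefore also applies to the information in the vector of $0$--$1$ losses, which is studied in \cite{haghifam22}.

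Two natural strategies suggest the exponent. A learner can read only a fraction $\rho$ of the references, which costs about $\sqrt\rho$ in the bound. It needs $\rho\gtrsim m^{-1/2}$ to see an informative color twice in a column. Alternatively, it can read everything and choose thresholds that stay clear of the test statistics of its training queries. A new query then lands within sampling error of its threshold with probability about $m^{-1/2}$, so about this fraction of deletions changes the thresholds. Both strategies give $m^{-1/4}$, and the theorem shows that no other strategy does substantially better.

The family is built for the proof and depends on $n$. We make no claim about the size of the gap for the networks studied in \cite{rammal}.

\section{Removing the Noise}

\subsection{Weight Space}

\begin{theorem}\label{thm:weights}
Let $\A$ be an algorithm whose output laws have densities with respect to a common $\sigma$-finite measure. There is a seeded algorithm $\A^R$ such that $\A^R(z)$ has the law of $\A(z)$ for every training set $z$, and for every $z^n$,
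\[
\E_R\sqrt{\loo(\A^R,z^n)}\le46L\sqrt{\loo(\A,z^n)}.
\]
In this statement the factor $46L$ cannot be replaced by $o(\ln n)$.
\end{theorem}

The hypothesis covers countable weight spaces. It also covers Gaussian weight noise with any positive definite covariance, and hence the geometry-aware noise of \cite{rammal}.

\begin{corollary}\label{cor:weights}
Let $m_0\le m\le n$. For every stochastic algorithm $\A$, with any weight space and prediction function, some distribution in $\mathfrak P_{n,m}$ has
\[
\exc(\A)\ge c_0\qquad\text{or}\qquad B_w(\A)\ge\frac{c_0}{46L\,m^{1/4}\sqrt{\ln m}}.
\]
\end{corollary}

Data processing shows that $B_f\le B_w$ for each learner. With $m=n$, the corollary shows that a polynomial gap can remain after each bound is optimized over all accurate learners.

\subsection{Function Space}

Theorem~\ref{thm:weights} does not carry over to predictions, because a run does not know the withheld input on which it will be compared with the other runs. The next result gives the correct replacement.

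\begin{theorem}\label{thm:round}
Let the input space be countable, let $h$ be a deterministic predictor, and let $\sigma>0$ and $0<\eta\le1/2$. There is a seeded predictor $h^R$ with $|h^R-h|\le\sigma/2$ everywhere such that, for every distribution with $B_f(h_\sigma)\le\eta$,
\[
B_f(h^R)\le CL\sqrt\eta .
\]
For binary labels, $\exc(h^R)\le4\exc(h_\sigma)$.
\end{theorem}

Apply this to the predictor of Theorem~\ref{thm:main}(a). The best worst-case bound of an accurate seeded predictor on $\mathfrak P_{n,m}$ then lies between $c_0m^{-1/4}(\ln m)^{-1/2}$ and $CLm^{-1/4}(\ln m)^{1/4}$. The exponents in both theorems are thus optimal. We do not determine the logarithmic factors, and we do not claim that either seeded construction is computationally efficient.

\section{Related Work}

Conditional mutual information (CMI) was introduced by Steinke and Zakynthinou \cite{steinke}, who also added Gaussian noise to the losses of stable algorithms. Harutyunyan et al.\ \cite{haru} developed the function-space version with noisy predictions. Leave-one-out versions appeared concurrently in \cite{rammal} and \cite{haghifam22}. The latter separates loss information from weight information using one algorithm that encodes its data in its weights. Other failures of specific algorithms are known for gradient descent \cite{haghifam23} and, for the leave-one-out bound, the empirical mean \cite{lu}. Such examples leave open whether another learner would do better.

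Lower bounds for all accurate learners are known for the CMI of the weights in convex optimization \cite{attias} and for unconditional information in estimation \cite{feldman}. The closest result is due to Yueksel \cite{yueksel}. For certain convex problems at the optimal sample size, it determines the information in the loss differences of every accurate proper learner, at every level of Gaussian observation noise. That noise is added to the losses and does not affect the learner's accuracy. Here the noise is part of the predictor and is charged to its risk. Our lower bound covers arbitrary predictors of constant accuracy, and it comes with a converse for every problem on a countable input space. To our knowledge, neither the quadratic law nor a separation of $B_w$ from $B_f$ over all learners was known.

Several tools come from elsewhere. Our columns are modeled on Paninski's instances for uniformity testing \cite{paninski}. The crossing argument in Lemma~\ref{lem:column} is the one used for replicable coin testing \cite{ilps}. Repeating it over many columns does not by itself give our exponent, because strong parallel repetition fails in general \cite{raz}. We use the learner's other queries as decoys, in the spirit of Feige and Kilian \cite{fk} and of strong repetition on expanders \cite{rr}, and we tensorize by the method of Dinur and Steurer \cite{ds}. Lemma~\ref{lem:resample} is a leave-one-out analogue of Ledoux's bound on noise sensitivity by perimeter \cite{ledoux}.

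The seeded learners use the Poisson functional representation \cite{lieg,lia}. Correlated sampling was used to turn private learners into replicable ones in \cite{bun}. Rounding by correlated sampling of shifts comes from \cite{korw}, and \cite{hopkins} connects it to replicability. Our rounding must in addition tolerate the deletion of a coordinate.

\section{Proofs}

For a list $w_1,\dots,w_n$, call $\Gamma=\E_{u,u'}\one[w_u\ne w_{u'}]$ its \emph{disagreement}. For a deterministic learner, the leave-one-out information is the entropy $H(w_U)$ of its list of outputs. We will use
\begin{equation}\label{eq:gini}
\Gamma\le H(w_U)\le L\Gamma .
\end{equation}
The first inequality follows from $-\ln x\ge1-x$. For the second, let $1-\alpha$ be the largest frequency in the list. Then $\alpha\le\Gamma$ and $H(w_U)\le\alpha\ln n-(1-\alpha)\ln(1-\alpha)\le L\alpha$.

If $W$ has density $p_u$ given $U=u$, and $q=\E_up_u$, then
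\begin{equation}\label{eq:hel}
\E_{u,u'}\Hel^2(p_u,p_{u'})\le2\,\E_u\Hel^2(p_u,q)\le2I(W;U).
\end{equation}
The first step holds because the left side is twice the variance of $\sqrt{p_U}$ in $L^2$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $\chi_{j,c}$ be the average of $bb'$ over pairs of training references with color $c$ in column $j$, where $b,b'$ are their bits in that column. Set $\chi_{j,c}=0$ if there is no such pair. Define $h=1$ on reference inputs, and
\[
h(z,j)=\frac1m\sum_{c\le m}\chi_{j,c}-\frac1{400},\qquad \sigma=\frac1{800\sqrt{2\ln m}}.
\]
We have $\E\chi_{j,c}=a_n\gamma_j^2s_{j,c}^2/4$, where
\[
a_n=\PP\bigl(\mathrm{Bin}(n-1,\tfrac1{2n})\ge2\bigr)\longrightarrow1-\tfrac32e^{-1/2}>0.08 .
\]
So $\E h(z,j)=-1/400$ if $\gamma_j=0$, and $\E h(z,j)\ge1/400$ if $\gamma_j=1$ and $\|s_j\|^2\ge m/4$.

Replacing one example changes $h(z,j)$ by at most $4/m$. It changes nothing unless the old or the new example is a reference whose color in column $j$ lies in $[m]$, and this has probability at most $m/n$. The expected squared change is thus at most $16/(mn)$. The Efron--Stein inequality gives $\Var h(z,j)\le8/m$. The noise exceeds $1/800$ in a given direction with probability at most $1/m$. Chebyshev's inequality now yields $\exc(h_\sigma)\le C/m$.

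The predictor is symmetric, and $z_{-u}$ and $z_{-u'}$ differ by one replacement up to order. The same estimate therefore gives $\E\|h_{-u}-h_{-u'}\|^2\le16/m$. By Jensen's inequality, the right side of \eqref{eq:computable} has expectation at most $8/(m\sigma^2)\le C(\ln m)/m$. A second use of Jensen's inequality finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Put $\eps=m^{-1/2}$. We use the prior under which all parameters are independent, each $s_{j,c}$ with $c\le m$ is uniform on $[-1,1]$, and
\[
\gamma_j\sim\tfrac13\delta_0+\tfrac13\delta_1+\tfrac13\mathrm{Uniform}[0,1].
\]
Call an answer $a\in\{\pm1\}$ \emph{wrong} for $\gamma$ if $(\gamma,a)$ is $(0,+1)$ or $(1,-1)$. Let $w_a(\gamma)=1-\eps$ if $a$ is wrong, and $w_a(\gamma)=1$ otherwise.

The proof compares two runs that share about half of their queries but few references. A small bound forces the runs to agree on the shared queries with probability that is not too small. A repetition argument shows that they agree accurately with probability only $e^{-\Omega(\eps n)}$. We first prove three lemmas.

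\begin{lemma}\label{lem:resample}
Let $F$ be a symmetric, finitely valued function of $N$ i.i.d.\ variables. Let $\Gamma'$ be the disagreement of the $N+1$ values $F(X_{-u})$, where $X$ consists of $N+1$ such variables. For $t\le(N+1)/2$, resampling $t$ arguments changes $F$ with probability at most $4\sqrt t\,\E\sqrt{\Gamma'}$.
\end{lemma}

\begin{proof}
Let $r_k$ be the probability that resampling $k$ arguments leaves $F$ unchanged. For $1\le k\le t$, let $D$ be a uniform $k$-subset of $[N+1]$. Let $X'$ consist of the variables outside $D$ and $k-1$ fresh ones. Up to order, $X'$ arises from $X_{-u}$ by resampling $k-1$ variables if $u\in D$, and $k$ variables if $u\notin D$.

Let $\Delta$ be the empirical distribution of $F(X_{-u})$ over $u\in D$ minus that over $u\notin D$. Then
\[
r_{k-1}-r_k=\E\,\Delta(F(X'))\le\E\|\Delta\|_2 .
\]
The variance formula for sampling without replacement gives
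\[
\E\bigl[\|\Delta\|_2^2\mid X\bigr]=\frac{N+1}N\Bigl(\frac1k+\frac1{N+1-k}\Bigr)\Gamma'\le\frac{4\Gamma'}k .
\]
Sum over $k$, using $r_0=1$ and $\sum_{k\le t}k^{-1/2}\le2\sqrt t$.
\end{proof}

\paragraph{The column game.}
Let $p=1/(8n^2)$, $p_1,p_2\in[p,8p]$ and $r<n$. Draw a column parameter $(\gamma,s)$ from some law. Given it, draw a list $e$ of $r$ independent entries. Also draw an independent \emph{tag} $\tau$, consisting of a query label for this column and a uniform key in $[0,1]$. Independently, the column is \emph{marked} with probability $p_1$, a \emph{decoy} with probability $p_2$, and \emph{idle} otherwise.

The \emph{question} $q$ is $(e,\varnothing)$ for an idle column and $(e,\tau)$ otherwise. The \emph{view} $v$ is $(\gamma,s,\tau)$ for a marked column and $(\gamma,s,\varnothing)$ otherwise. For bounded nonnegative functions $\phi_+,\phi_-$ of the question, put $\Phi=\phi_++\phi_-$ and
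\[
Q(\phi)=\E\Bigl[\one[\text{not marked}]\,\E[\Phi\mid v]^2+\one[\text{marked}]\sum_aw_a(\gamma)\,\E[\phi_a\mid v]^2\Bigr].
\]
Jensen's inequality gives $Q(\phi)\le\E\Phi^2$ for every law.

Call the law of $(\gamma,s)$ \emph{clean} if $\gamma$ follows the prior and, given $\gamma$, the $s_c$ are independent with densities $x\mapsto(1+\gamma b_cx/2)/2$ on $[-1,1]$, for some fixed $b_c\in\{-1,0,1\}$.

\begin{lemma}\label{lem:column}
For a clean law, $Q(\phi)\le(1-10^{-4}p\eps)\,\E\Phi^2$.
\end{lemma}

\begin{proof}
\emph{Reduction to a path.} Given $\gamma$, the distribution function of $s_c$ is $(x+1)/2+\gamma b_c(x^2-1)/8$. Write $s_c=s_c(\gamma)$ as its $\xi_c$-quantile, where the $\xi_c$ are uniform and independent of each other and of $\gamma$. The law of the question given the view does not depend on $\xi$, so it suffices to prove the inequality for fixed $\xi$.

Implicit differentiation gives $|s_c'(\gamma)|\le1/2$. The bias $\gamma s_c(\gamma)/2$ therefore has absolute value at most $1/2$ and derivative at most $3/4$ in absolute value. The Fisher information of $e$ about $\gamma$ is at most $r\cdot\frac mn\cdot\frac{9/16}{3/4}\le m$. Writing $\E_\gamma$ for the expectation over $e$, Cauchy--Schwarz gives
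\begin{equation}\label{eq:cr}
\Bigl(\frac{d}{d\gamma}\E_\gamma\zeta(e)\Bigr)^2\le m\Var_\gamma\zeta(e)\qquad\text{for every function }\zeta .
\end{equation}

Let $\bar\phi_a(\gamma,\tau)=\E_\gamma\phi_a(e,\tau)$. Let $\bar\phi_{\rm wr}$ be its value at the wrong answer, or $0$ if no answer is wrong. The deficit $\Delta=\E\Phi^2-Q(\phi)$ satisfies
\begin{equation}\label{eq:deficit}
\Delta=\E\Var(\Phi\mid v)+p_1\E\bigl[2\bar\phi_+\bar\phi_-+\eps\bar\phi_{\rm wr}^2\bigr].
\end{equation}

\emph{$\Phi$ is close to a constant.} Put $G(\gamma)=\E_\gamma\Phi(e,\varnothing)$, $G_0=G(0)$ and $\mu(\gamma)=\E[\Phi\mid\gamma,\text{not marked}]$. A column is idle with probability at least $1/2$. The contributions of idle and decoy columns to the first term of \eqref{eq:deficit} give
\[
\E\Var_\gamma\Phi(e,\varnothing)+\E(G-\mu)^2\le2\Delta,\qquad \E(\Phi(e,\tau)-\mu)^2\le\Delta/p .
\]
The prior dominates one third of Lebesgue measure, so \eqref{eq:cr} gives $\sup_\gamma(G(\gamma)-G_0)^2\le\int_0^1G'^2\le6m\Delta$. Since $8m\le1/p$, we obtain $\E(\Phi(e,\varnothing)-G_0)^2\le\Delta/p$ and
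\begin{equation}\label{eq:const}
\E(\Phi(e,\tau)-G_0)^2\le3(\Delta/p+2\Delta+6m\Delta)\le6\Delta/p .
\end{equation}
Hence $\E\Phi^2\le2G_0^2+12\Delta/p$.

\emph{The constant is small.} Let $\pi_a(\gamma,\tau)=\E_\gamma[\phi_a(e,\tau)/\Phi(e,\tau)]$, reading $0/0$ as $1/2$, and define $\pi_{\rm wr}$ as above. Then
\[
G_0\pi_a\le\bar\phi_a+\E_\gamma|\Phi(e,\tau)-G_0| .
\]
Square this inequality and use $\min(\bar\phi_+,\bar\phi_-)^2\le\bar\phi_+\bar\phi_-$. With \eqref{eq:deficit} and \eqref{eq:const}, this gives
\begin{equation}\label{eq:cross}
G_0^2\;\E\bigl[\min(\pi_+,\pi_-)^2+\eps\pi_{\rm wr}^2\bigr]\le2\Delta/p+24\Delta/p .
\end{equation}

Fix $\tau$. By \eqref{eq:cr}, $\pi_+(\cdot,\tau)$ is $(\sqrt m/2)$-Lipschitz. If $\pi_{\rm wr}\ge1/2$ at $\gamma=0$ or at $\gamma=1$, the bracket in \eqref{eq:cross} has prior average at least $\eps/12$. Otherwise $\pi_+$ crosses $1/2$, so $\min(\pi_+,\pi_-)\ge1/4$ on an interval of length $\eps/2$. The prior average is then at least $\eps/96$.

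For every $\gamma$, the law of $\tau$ dominates one half of the law with a fair label. The expectation in \eqref{eq:cross} is therefore at least $\eps/192$. Thus $G_0^2\le4992\Delta/(p\eps)$, and $\E\Phi^2\le10^4\Delta/(p\eps)$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Take $J$ independent column games, the $j$th of which satisfies $Q(\phi)\le\lambda_j\E\Phi^2$ for all $\phi$. Let $S$ be the set of marked columns. For every function $a\in\{\pm1\}^J$ of all the questions,
\[
\E\sum_{f\in\{\pm1\}^S}\Bigl(\prod_{j\in S}w_{f_j}(\gamma_j)\Bigr)\PP(a_S=f\mid v_1,\dots,v_J)^2\le\prod_{j}\lambda_j .
\]
\end{lemma}

\begin{proof}
Fix $v_2,\dots,v_J$ and a pattern $f'$ on $S'=S\setminus\{1\}$. Apply the hypothesis for the first column to
\[
\phi_\pm(q_1)=\PP(a_1=\pm1,\ a_{S'}=f'\mid q_1,v_2,\dots,v_J).
\]
Multiply by the weight of $f'$, sum over $f'$, and average over $v_2,\dots,v_J$. This bounds the left side by $\lambda_1$ times the average over $q_1$ of the same expression for columns $2,\dots,J$, with $q_1$ held fixed. Induction completes the proof.
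\end{proof}

\paragraph{The main argument.}
Let $h$ be a deterministic predictor with values in $\{\pm1\}$, and let $\Gamma$ be the disagreement of $h_{-1},\dots,h_{-n}$. Put $\alpha=\E\exc(h)$ and $\beta=\E\sqrt\Gamma$, where both expectations include the prior. We prove that, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:goal}
\alpha+m^{1/4}\sqrt{\ln m}\,\beta\ge c_1 .
\end{equation}

This suffices. Inequality \eqref{eq:goal} can be averaged over a seed, and \eqref{eq:gini} bounds the disagreement of the signs by $\floo$. By the inequalities of Hoeffding and Markov, the prior gives mass at most $me^{-m/72}$ to distributions outside $\mathfrak P_{n,m}$. Since $\exc$ and $\Gamma$ are at most $1$, these contribute at most $c_1/2$ to \eqref{eq:goal} for large $m$. The theorem follows with $c_0=c_1/4$.

Set
\[
\kappa=10^{-6},\qquad d=\Bigl\lfloor\frac{\kappa\eps n}{\ln m}\Bigr\rfloor,\qquad t=\Bigl\lceil\frac{2n}d\Bigr\rceil .
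\]
For $m_0$ large, $1\le d\le n/20$ and $t\le5\kappa^{-1}\sqrt m\ln m\le n/4$. Suppose that \eqref{eq:goal} fails. By choosing $c_1$ small, we may then assume that $\alpha+\sqrt t\,\beta$ is below any prescribed absolute constant. Below, $o(1)$ refers to $n\to\infty$.

\emph{Step 1: the answers have low degree.}
Give every example an independent uniform key. By a fair coin, declare each query marked or a decoy. Regard $h$ as a symmetric function that sorts its examples by key and ignores the marks. This changes neither $\alpha$ nor $\beta$.

Let $Z_1,\dots,Z_{n-1}$ be the training set, $T$ the set of positions of marked queries, and $F\in\{\pm1\}^T$ the predictions at those queries. Let $\mathcal G$ be generated by $\theta$, $T$ and $Z_T$. Given $\mathcal G$, the other $N=n-1-|T|$ examples are i.i.d., and $F$ is a symmetric function of them. Let $\Gamma'$ be its disagreement as in Lemma~\ref{lem:resample}.

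Adding one more unmarked example produces a set of $n$ examples. The number $N+1$ of unmarked ones has the size-biased $\mathrm{Bin}(n,3/4)$ law. Up to order, this set therefore has density $4(N+1)/(3n)$ with respect to an i.i.d.\ sample. On it, $\Gamma'\le(n/(N+1))^2\Gamma$. Hence $\E\sqrt{\Gamma'}\le4\beta/3$.

Let $g=(\one[F=f])_f$, which is a unit vector. Given $\mathcal G$, let $g=\sum_Ag^{=A}$ be its orthogonal Efron--Stein decomposition in the unmarked examples \cite[Chapter 8]{odonnell}. Conditioning on a set of these examples retains exactly the terms with $A$ inside that set. Resampling a set $D$ therefore changes $F$ with probability $\sum_{A\cap D\ne\emptyset}\E[\|g^{=A}\|^2\mid\mathcal G]$. A uniform $t$-set $D$ meets a given set of size greater than $d$ with probability at least $1-e^{-2}$. Applying Lemma~\ref{lem:resample} when $N\ge n/2$, we find that the terms with $|A|>d$ satisfy
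\begin{equation}\label{eq:degree}
\E\|g^{>d}\|^2\le7\sqrt t\,\beta+o(1).
\end{equation}

\emph{Step 2: accurate agreement is not too unlikely.}
A wrong answer to a query costs $1/2$ in excess risk. So a test point is a wrongly answered query with probability at most $2\alpha$. For uniform distinct $u,u'$, the test prediction $h(z_{-u},x_u)$ differs from the training prediction $h(z_{-u'},x_u)$ with probability at most $\frac n{n-1}\E\Gamma\le2\beta$. Let $M(f)$ count the wrong answers in $f$; for each $f$ it is $\mathcal G$-measurable. Then $\E M(F)\le2(\alpha+\beta)n$.

Let $\mathcal E$ be the event that all queries have distinct indices and that there are at least $n/5$ marked queries and at least $n/5$ decoys. Its probability is $1-o(1)$. Put $\tilde g=g\,\one[\mathcal E,\ M(F)\le\kappa n]$. By Markov's inequality,
\[
\E\|g-\tilde g\|^2\le2(\alpha+\beta)/\kappa+o(1).
\]
Together with \eqref{eq:degree}, this gives $\E\|\tilde g^{\le d}\|^2\ge1/2$ when $c_1$ is small.

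Every $A$ of size at most $d$ lies in some $d$-subset $K$ of $[n-1]$. Also, $(1-\eps)^{M(f)}\ge e^{-2\kappa\eps n}$ whenever $M(f)\le\kappa n$. Therefore
\begin{equation}\label{eq:lower}
\tfrac12e^{-2\kappa\eps n}\le\sum_{|K|=d}V_K,\qquad V_K=\E\sum_f(1-\eps)^{M(f)}\,\PP(F=f,\ \mathcal E\mid\mathcal G,Z_K)^2 .
\end{equation}

\emph{Step 3: accurate agreement is unlikely.}
Fix $K$. We bound $V_K$ by the value of a product of column games.

Condition additionally on the type of every position (reference, marked or decoy) and on the keys of the references. By Jensen's inequality this can only increase $V_K$. The same is true of deleting the coordinates of $F$ in $K$, together with their weights, since a sum of squares of nonnegative numbers is at most the square of their sum. Fix the types and the reference keys. Outside $K$ there are $r$ references, $k_1$ marked queries and $k_2$ decoys. On $\mathcal E$ we have $n/8\le k_1,k_2\le n$. Of the rest of $\mathcal E$, keep only the condition that these $k_1+k_2$ indices are distinct.

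Replace the labels of the queries in $K$ by fair coins. This change of measure costs a factor of at most $(3/2)^d$. These queries are now independent of everything else, and we fix their values.

Next condition on the references in $K$. The column parameters remain independent. Suppose that, in some column, no color of $[m]$ occurs twice among these references. The likelihood is then proportional to $\prod_{c\le m}(1+\gamma s_cb_c/2)$, where $b_c$ is the observed bit, or $0$ if color $c$ is absent. Its average over $s$ does not depend on $\gamma$, so the posterior of that column is clean. Colors are uniform and independent. Hence this happens independently for each column, with probability at least $1-d^2m/(2n^2)\ge1/2$.

Conditioning on distinct indices, instead of intersecting with that event, can only increase the expression. We arrive at the left side of Lemma~\ref{lem:tensor}, except that the marked and decoy columns form uniform disjoint sets of sizes $k_1$ and $k_2$. Indeed, $h$ is symmetric and ignores marks, so its prediction $a_j$ at input $j$ is a function of the $J$ questions. Extend this function arbitrarily to lists of questions with a different number of tags.

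Now take independent columns with $p_i=k_i/J\in[p,8p]$. There are exactly $k_1$ marked columns with probability at least $1/(J+1)$, because $k_1$ is the mode of the binomial. Given these columns, there are exactly $k_2$ decoys with probability at least $1/(J+1)$, for the same reason. The second probability appears inside the square. Passing to independent columns thus costs a factor of at most $(J+1)^3$.

Apply Lemmas~\ref{lem:column} and~\ref{lem:tensor}, with $\lambda_j=1$ for columns that have a repeated color in $[m]$. Average over the references in $K$. Since $pJ=n/8$,
\[
V_K\le(3/2)^d(J+1)^3\bigl(1-\tfrac12\,10^{-4}p\eps\bigr)^J\le(3/2)^d(J+1)^3e^{-6\kappa\eps n}.
\]

For $m_0$ large,
\[
\binom{n-1}d(3/2)^d\le\Bigl(\frac{3en}{2d}\Bigr)^d\le m^d\le e^{\kappa\eps n}.
\]
Also $(J+1)^3\le e^{\kappa\eps n}$, because $\eps n\ge\sqrt n$. So \eqref{eq:lower} gives $1/2\le e^{-2\kappa\sqrt n}$, which is false for large $n$. This proves \eqref{eq:goal}.\qed

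\subsection{Proof of Theorem \ref{thm:weights} and Corollary \ref{cor:weights}}

We use the Poisson functional representation in the following form \cite{lieg,lia}. Let $\{(W_i,T_i)\}$ be a Poisson process with intensity $\mu\otimes\mathrm{Lebesgue}$ on $\mathcal W\times(0,\infty)$, and let $q$ be a probability density with respect to $\mu$. List the points with $q(W_i)>0$ in increasing order of $S_i=T_i/q(W_i)$. Then the $S_i$ form a unit-rate Poisson process, and the $W_i$ are i.i.d.\ with density $q$, independently of the $S_i$. We say that $q$ \emph{selects} the first point of this list.

\begin{lemma}\label{lem:poisson}
Let $p_1,\dots,p_n$ be densities with $\E_{u,u'}\Hel^2(p_u,p_{u'})\le D^2$. The disagreement $\Gamma$ of the points that they select from one Poisson process satisfies $\E\sqrt\Gamma\le32D\sqrt L$.
\end{lemma}

\begin{proof}
List the points according to $q=\E_up_u$, and put $a_u=|\sqrt{p_u/q}-1|$. By convexity, $\E\,\E_ua_u(W_i)^2\le D^2$. For $i\ge2$ define
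\[
g_i=\sqrt{S_i/S_1}-1,\qquad b_{u,i}=2\bigl(a_u(W_1)+a_u(W_i)\bigr),\qquad \nu_i(g)=\E_u\one[b_{u,i}>g].
\]
Then $\E\,\E_ub_{u,i}^2\le16D^2$. The $g_i$ are independent of the $W_i$. Since $\E S_1=1$, they have mean intensity $2(1+g)\,dg$ on $(0,\infty)$.

Suppose $a_u(W_1)\le1/2$ and $p_u$ selects a point $i\ge2$. Almost surely,
\[
\sqrt{S_i/S_1}<\frac{1+a_u(W_i)}{1-a_u(W_1)},
\]
and so $g_i<b_{u,i}$. The fraction $\alpha$ of indices that do not select the first point therefore satisfies
\[
\alpha\le\E_u\one[a_u(W_1)>1/2]+\sum_{i:\,g_i\ge1}\nu_i(g_i)+\sum_{i:\,g_i<1}\nu_i(g_i).
\]
The first two terms have total mean at most $4D^2+\E\int_0^\infty4g\,\nu_2(g)\,dg\le36D^2$. For the third, let $b_{(k)}$ be the $k$th largest of the $b_{u,2}$. By Cauchy--Schwarz,
\[
\int_0^\infty\sqrt{\nu_2(g)}\,dg=\sum_{k\le n}b_{(k)}\frac{\sqrt k-\sqrt{k-1}}{\sqrt n}\le\sqrt{L\,\E_ub_{u,2}^2}.
\]
Hence $\E\sum_{g_i<1}\sqrt{\nu_i(g_i)}\le16D\sqrt L$. Subadditivity of the square root gives $\E\sqrt\alpha\le22D\sqrt L$. Finally, $\Gamma\le2\alpha$.
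\end{proof}

To prove the theorem, let the seed be the Poisson process, and let $\A^R(z)$ be the weight selected by the density of $\A(z)$. It has the required law. The inequality follows from \eqref{eq:gini}, \eqref{eq:hel} and Lemma~\ref{lem:poisson}, since $32\sqrt2<46$.

For optimality, let $z^n=(1,\dots,n)$, and let $\A(z_{-u})$ be a bit with mean $1/2+a_u$, where $a_u=1/(4\sqrt u)$. Comparison with a fair bit gives $\loo(\A,z^n)\le4\E_ua_u^2\le L/(4n)$. Let $\Psi(k)$ be the square root of the binary entropy of $k/n$. It is concave and vanishes at $0$ and $n$. For any seeded version of $\A$, let $S$ be the set of $u$ whose output is $1$. Then
\[
\sqrt{\loo(\A^R,z^n)}=\Psi(|S|)\ge\sum_{u\in S}\bigl(\Psi(u)-\Psi(u-1)\bigr).
\]
Summation by parts shows that the right side has mean $\sum_{k<n}\Psi(k)(a_k-a_{k+1})$. The terms with $k\le\sqrt n$ already sum to $\Omega((\ln n)^{3/2}/\sqrt n)$. A factor of order $\ln n$ is thus necessary.

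For the corollary, replace the weights by the classifier that they induce on the finite input space. By data processing, this does not increase $B_w$. Theorem~\ref{thm:weights} gives a seeded learner with the same excess risk and with $B_f\le46L\,B_w(\A)$ under every distribution. Now apply Theorem~\ref{thm:main}(b).\qed

\subsection{Proof of Theorem \ref{thm:round}}

Rescale so that $\sigma=1$. Define a density $\psi$ on $[-1/2,1/2]$ by
\[
\sqrt{\psi(t)}=(1-4\eta/3)^{-1/2}\min\{1,(1/2-|t|)/\eta\}.
\]
Direct integration gives $\int\sqrt\psi\ge1-\eta$ and $\int((\sqrt\psi)')^2\le6/\eta$. Consequently,
\begin{equation}\label{eq:psi}
\Hel^2\bigl(\psi,\mathrm{Uniform}[-\tfrac12,\tfrac12]\bigr)\le2\eta,\qquad \Hel^2\bigl(\psi(\cdot-a),\psi(\cdot-a')\bigr)\le6(a-a')^2/\eta .
\end{equation}

\emph{The predictor.} For $\omega\in[0,1)$, let $[a]_\omega$ be the unique point of $\omega+\mathbb Z$ in $[a-\frac12,a+\frac12)$. Let $\mu$ be the uniform product measure on shifts $\omega\in[0,1)^{\mathcal X}$, where $\mathcal X$ is the input space. A training set $z$ defines the density
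\[
p_z(\omega)=\prod_{x}\psi\bigl([h(z,x)]_{\omega(x)}-h(z,x)\bigr),
\]
where $x$ ranges over the distinct inputs in $z$. Let the seed be a Poisson process as above, and let $\omega_z$ be the shift that $p_z$ selects. Set
\[
h^R(z,x)=[h(z,x)]_{\omega_z(x)}.
\]
Then $|h^R-h|\le1/2$. If the sign of $h^R(z,x)$ differs from the Bayes label $y^*$, then $y^*h(z,x)\le1/2$. In that case the sign of $h_\sigma(z,x)$ differs from $y^*$ with probability more than $1/4$. This proves the claim about excess risk.

\emph{The information.} Fix $z^n$, and let $I=\floo(h_\sigma,z^n)$ and $\delta_{uu'}=\min\{1,\|h_{-u}-h_{-u'}\|^2\}$. The noisy prediction vectors of runs $u$ and $u'$ have squared Hellinger distance
\[
2\bigl(1-e^{-\|h_{-u}-h_{-u'}\|^2/8}\bigr)\ge\delta_{uu'}/5 .
\]
By \eqref{eq:hel}, $\E_{u,u'}\delta_{uu'}\le10I$.

Let $Y_u(\omega)$ be the vector of rounded scores $[h(z_{-u},x)]_{\omega(x)}$ over the distinct inputs $x$ of $z^n$. Let $P_u$ be its law when $\omega$ has density $p_u=p_{z_{-u}}$. Its coordinates are independent. Each rounding error has density $\psi$, except possibly the one at the withheld input, which is uniform. By \eqref{eq:psi}, subadditivity, the bound $\Hel^2\le2$ and the triangle inequality,
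\[
\Hel^2(P_u,P_{u'})\le12\eta+18\delta_{uu'}/\eta .
\]
Therefore $D^2:=\E_{u,u'}\Hel^2(P_u,P_{u'})\le12\eta+180I/\eta$.

Two runs can disagree in two ways. First, they may select different points. The densities $p_u$ depend only on the shifts at the inputs of $z^n$, and these shifts equal $Y_u$ modulo $1$. Data processing gives $\Hel^2(p_u,p_{u'})\le\Hel^2(P_u,P_{u'})$, so Lemma~\ref{lem:poisson} applies with this $D$.

Second, they may select the same $\omega$ and have $Y_u(\omega)\ne Y_{u'}(\omega)$. Then $Y_u(\omega)$ lies outside the half-open unit box that carries $P_{u'}$. This has probability at most $\Hel^2(P_u,P_{u'})$. The fraction of such pairs thus has mean at most $D^2$.

Combining the two cases with \eqref{eq:gini},
\[
\E_R\sqrt{\floo(h^R,z^n)}\le\sqrt L\,\bigl(32D\sqrt L+D\bigr)\le CL\bigl(\sqrt\eta+\sqrt{I/\eta}\bigr).
\]
Average over $z^n$ and use $\E\sqrt I\le\eta$.\qed

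\end{document}
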